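\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pbb}{{\mathbb P}}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\lm}{{\rm l}}
\newcommand{\mm}{{\rm m}}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Span}{\overline{\operatorname{span}}\,}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}

\title{Topology Estimation of Low Rank Dynamical Networks with Noiseless Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiener filter methods for low rank dynamical networks assume that the noiseless nodes are known and have no outgoing edges. We remove both assumptions. For generic gains, every edge shared by all sparsest networks with the observed spectrum is a true edge, and we characterize these edges by minimum cuts and delays. This gives a necessary and sufficient graphical condition for the true topology to be the unique sparsest one. We also determine exactly what conditional Granger causality detects in such networks, and construct a consistent estimator that needs neither the rank nor the model orders.
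\end{abstract}

\end{frontmatter}

\section{Introduction}

Finding which units of a large system act directly on which others is a basic task of identification, and it must often be done from passive records. When each node is driven by its own noise, the spectral density is invertible and the Wiener filters between nodes are unique. Their zero patterns then reveal the topology or a close relative of it; see \cite{MS12} and \cite{DM21}. When only $l$ of the $n$ nodes carry noise, the output is a low rank process (\cite{CLP23}). The filters are no longer unique, and many networks share one spectrum.

\cite{CL25} address this with the low rank dynamical network (LRDN), in which the noiseless nodes are known and have no outgoing edges. Their main result, Theorem~13, reads the edges from two causal Wiener filters and identifies them with conditional Granger causality. A noiseless node, however, may relay signals to other nodes. The LRDN then replaces the edges leaving it by edges from its noisy ancestors, and so differs from the network that produced the data. The theorem also needs further hypotheses, as Subsection~\ref{subsec:LRDN} shows.

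Relays are well understood when the topology is known. The transfer functions entering a node are then generically identifiable exactly when its parents are reached from the sources by disjoint paths; see \cite{HGB19} for the dual form, \cite{CSV22}, and the formulation by disconnecting sets in \cite{SCV22}. When the topology is unknown and unrestricted, every node must be excited (\cite{GW08}). The closest work to ours is that of \cite{HCGT16}, who look for the sparsest network. For in-degree $d$, their sufficient condition asks that every $2d$ candidate signals be independent. But a noiseless node and its parents are always dependent, and after a counterexample on a ring those authors turn to designed experiments. Sparse Wiener filters were proposed by \cite{MIGS13}, and static acyclic models with deterministic relations were treated by \cite{YNGK22}. To our knowledge, the graphs that sparsity recovers from a singular spectrum have not been characterized.

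This paper makes three contributions, for networks in which the noiseless nodes are unknown and may lie anywhere, including on feedback loops. First, we give an exact criterion for conditional Granger causality (Theorem~\ref{thm:granger}), which shows that it misses the edges leaving a relay. Second, we determine edge by edge what the sparsest networks with a given spectrum have in common (Theorem~\ref{thm:main}, the main result). For generic gains, the parents of a node are recovered if and only if they form the unique minimum cut from the sources and satisfy a delay condition. The LRDN is a special case that needs no genericity (Corollary~\ref{cor:LRDN}). Third, we estimate the common edges consistently. Recoverable parents of noiseless nodes are even found exactly, from a number of samples independent of $n$ (Theorem~\ref{thm:est}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:wiener} derives a Wiener filter test for candidate parent sets. Section~\ref{sec:topo} contains the three theorems. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

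\section{Low rank network model}\label{sec:model}

Let $V=\{1,\dots,n\}$ and $V_i=V\setminus\{i\}$. For a matrix $M$, we write $M_S$ for the rows in $S$ and $M_{ST}$ for a submatrix. The \emph{delay} $\nu(f)$ of a real rational function $f(z)$ is its relative degree, with $\nu(0)=\infty$. The causal functions, those with $\nu(f)\ge0$, form a ring $\Ocal$ whose ideals are $z^{-e}\Ocal$, $0\le e\le\infty$. Here $z^{-\infty}=0$, and we also set $\min\emptyset=\infty$. A function is stable if it is causal and has no pole in $|z|\ge1$. Polynomials are in $z^{-1}$, and ranks are over $\Rbb(z)$.

\subsection{Networks with Noiseless Nodes}

We express prior knowledge by lower bounds $\tau_{ij}\in\{0,1,\dots,\infty\}$ on the delay from node $j$ to node $i$, subject to
\begin{equation}\label{eq:tau}
\tau_{ii}=1,\qquad \tau_{ij}\le\tau_{ik}+\tau_{kj}\quad(i,j,k\in V).
\end{equation}
The two basic choices are the following.
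\begin{itemize}
\item[(T1)] $\tau_{ij}=1$ for all $i,j$. Only strict causality is assumed.
\item[(T2)] $\tau_{ij}=0$ if $j$ precedes $i$ in a given strict partial order, and $\tau_{ij}=1$ otherwise. Direct feedthrough is allowed along that order.
\end{itemize}
A matrix $M$ with rows and columns indexed by nodes is \emph{admissible} if $\nu(M_{ij})\ge\tau_{ij}$ for all its entries. By \eqref{eq:tau}, products of admissible matrices are admissible. The relation $\tau_{ij}=0$ is transitive and irreflexive, so we may number the nodes so that it implies $j<i$. If $M$ is admissible and indexed by $S\times S$, then $M(\infty)$ is strictly lower triangular and $M^n$ is strictly causal. Hence
\begin{equation}\label{eq:inv}
(I-M)^{-1}-I=\textstyle\sum_{k\ge1}M^k\quad\text{is admissible},
\end{equation}
where the series converges coefficientwise.

\begin{defn}[Network]\label{def:net}
Let $G(z)$ be an admissible $n\times n$ matrix and $w(t)$ a zero-mean white noise with diagonal covariance $\Sigma\succeq0$. The nodes in $V_\lm=\{i:\Sigma_{ii}>0\}$ are the \emph{sources}, and those in $V_\mm=V\setminus V_\lm$ are \emph{noiseless}. Let $B$ consist of the $l=|V_\lm|\ge1$ columns of $I$ indexed by $V_\lm$. The pair $(G,\Sigma)$ is a \emph{network} if
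\[
W(z)=(I-G(z))^{-1}B
\]
is stable and has a stable left inverse. Its output is $y=WB'w$, and its equations are
\[
y(t)=G(z)y(t)+w(t).
\]
It is \emph{internally stable} if $G$ and $(I-G)^{-1}$ are stable.
\end{defn}

The spectrum $\Phi$ of $y$ has rank $l$. Internal stability implies both conditions on $W$, a left inverse being $B'(I-G)$. Throughout, the network generating the data is internally stable. The networks compared with it need only satisfy Definition~\ref{def:net}; see Remark~\ref{rem:stable}.

\begin{defn}[Graph and equivalence]
The graph $(V,E)$ of a network has an edge $(i,j)$, directed from $j$ to $i$, when $G_{ij}\ne0$. The parents of $i$ form the set $P_i=\{j\in V_i:G_{ij}\neq0\}$, and $\delta_{ij}=\nu(G_{ij})$. Two networks are \emph{equivalent} if they have the same spectrum. An equivalent network is \emph{sparsest} if it minimizes $\sum_i|P_i|$.
\end{defn}

Self-loops are thus allowed but not counted. The set $V_\lm$, the delays $\delta_{ij}$ and the orders of the $G_{ij}$ are all unknown.

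\subsection{Relation to the LRDN Model}\label{subsec:LRDN}

An LRDN has a known partition $V=V_\mm\cup V_\lm$ and satisfies $G_{ij}=0$ for $j\in V_\mm$. This knowledge corresponds to a third choice satisfying \eqref{eq:tau}.
\begin{itemize}
\item[(T3)] For $i\ne j$, $\tau_{ij}=\infty$ if $j\in V_\mm$, and $\tau_{ij}=0$ if $i\in V_\mm$, $j\in V_\lm$. Within $V_\lm$, use (T1) or (T2).
\end{itemize}
\cite{CL25} do not restrict the feedthrough within $V_\lm$, but some restriction is necessary. The equations
\begin{align*}
y_{(1)}&=w_{(1)}, & y_{(2)}&=y_{(1)}+w_{(2)},\\
y_{(1)}&=\tfrac12y_{(2)}+\tilde w_{(1)}, & y_{(2)}&=\tilde w_{(2)},
\end{align*}
with noise variances $(1,1)$ in the first line and $(\frac12,2)$ in the second, give the same spectrum. Adding $y_{(3)}=z^{-1}y_{(1)}$ to both yields two equivalent LRDNs with the same partition and different graphs.

The identification of edges with Granger causality given all other nodes also fails in general. If
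\[
y_{(1)}=w_{(1)},\quad y_{(2)}=z^{-1}y_{(1)}+w_{(2)},\quad y_{(3)}=y_{(1)},
\]
then $(2,1)\in E$, although $y_{(1)}$ adds nothing once $y_{(3)}$ is given.

\section{Causal Wiener filter}\label{sec:wiener}

For $S\subseteq V_i$ define, at the current time $t$,
\[
\Yb_i(S)=\Span\{y_{(j)}(t-s):\ j\in S\cup\{i\},\ s\ge\tau_{ij}\}.
\]
Orthogonal projection is written $\E\{\cdot\,|\,\cdot\}$, and $\|\cdot\|$ is the mean-square norm. The full Wiener estimate of node $i$ is $\hat y_{(i)}(t)=\E\{y_{(i)}(t)\,|\,\Yb_i(V_i)\}$. It is unique as a random variable, although its coefficients need not be. The next lemma is a form of the usual spectral factorization argument; compare \cite{WVD18}.

\begin{lem}\label{lem:equiv}
(a) $\hat y_{(i)}(t)=y_{(i)}(t)-w_{(i)}(t)\in\Yb_i(P_i)$.

(b) Let $\tilde G$ be admissible. Then $(\tilde G,\tilde\Sigma)$ is a network equivalent to $(G,\Sigma)$ if and only if $\tilde\Sigma=\Sigma$ and $\tilde GW=GW$.
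\end{lem}

\begin{pf}
(a) Since $G$ is stable and admissible, $y_{(i)}-w_{(i)}=G_iy$ lies in $\Yb_i(P_i)$. The variable $w_{(i)}(t)$ is orthogonal to the strict past of $y$. If $\tau_{ij}=0$, then $j\ne i$ and $\tau_{ji}\ge1$, so $[(I-G)^{-1}]_{ji}$ is strictly causal by \eqref{eq:inv}, and $w_{(i)}(t)\perp y_{(j)}(t)$. Thus $w_{(i)}(t)\perp\Yb_i(V_i)$.

(b) In any network $y$ and $w$ have the same past, so the innovation of $y$ is $(I-G(\infty))^{-1}w(t)$. This matrix is unit lower triangular. Therefore $w_{(i)}(t)$ is the error in projecting $y_{(i)}(t)$ on the strict past of $y$ and the variables $y_{(j)}(t)$, $j<i$. It follows that $\Phi$ determines the joint covariances of $(y,w)$, and hence $\Sigma$ and $W$. Conversely, $\Sigma$ and $W$ determine $\Phi$. Finally, $(I-\tilde G)^{-1}B=W$ is the same as $\tilde GW=GW$.
\hfill$\square$
\end{pf}

In particular, the spectrum determines the partition. Moreover, the condition in (b) constrains each row of $\tilde G$ separately.

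\begin{defn}[Sufficient set]
A set $S\subseteq V_i$ is \emph{sufficient} for node $i$ if some admissible $i$-th row $\tilde G_i$, vanishing outside $S\cup\{i\}$, satisfies $\tilde G_iW=G_iW$.
\end{defn}

The parent sets of the sparsest equivalent networks are therefore obtained by choosing, independently for each node, a sufficient set of smallest size.

To test sufficiency, we give the Wiener filter access to the past errors of the full filter. Let
\begin{align*}
\Zb_i(S)&=\Yb_i(S)\vee\Span\{w_{(i)}(t-s):s\ge1\},\\
\sigma_i(S)&=\|y_{(i)}(t)-\E\{y_{(i)}(t)\,|\,\Zb_i(S)\}\|^2 .
\end{align*}
By Lemma~\ref{lem:equiv}(a), $\sigma_i(S)$ depends only on $\Phi$. The added regressors make the test insensitive to non-minimum-phase zeros.

\begin{thm}\label{thm:wiener}
For every $S\subseteq V_i$ we have $\sigma_i(S)\ge\Sigma_{ii}$, with equality if and only if $S$ is sufficient. In that case
\begin{equation}\label{eq:armax}
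y_{(i)}=b(z)y+c(z)w_{(i)}+w_{(i)}
\end{equation}
for an admissible polynomial row $b$ supported in $S\cup\{i\}$ and a strictly causal polynomial $c$.
\end{thm}

\begin{pf}
The variable $w_{(i)}(t)$ is orthogonal to $\Zb_i(S)$ and to $\hat y_{(i)}(t)$. So $\sigma_i(S)-\Sigma_{ii}$ is the squared distance from $\hat y_{(i)}(t)$ to $\Zb_i(S)$.

Let $S$ be sufficient, and let $a$ be a polynomial common denominator of $\tilde G_i$ with $a(\infty)=1$. Then $a\hat y_{(i)}=(a\tilde G_i)y$, that is,
\[
\hat y_{(i)}=(a\tilde G_i)y+(1-a)(y_{(i)}-w_{(i)}).
\]
This gives \eqref{eq:armax} and $\sigma_i(S)=\Sigma_{ii}$.

Conversely, let $\hat y_{(i)}(t)\in\Zb_i(S)$. As $\Yb_i(S)$ contains the strict past of $y_{(i)}$, we may replace $w_{(i)}$ by $\hat y_{(i)}$ in the definition of $\Zb_i(S)$. The transfer function from $B'w$ to $\hat y_{(i)}$ is $u=G_iW$. Let $\Ncal\subseteq\Ocal^{1\times l}$ be the $\Ocal$-module generated by $z^{-1}u$ and the rows $z^{-\tau_{ij}}W_j$, $j\in S\cup\{i\}$. Mean-square convergence implies convergence of every impulse response coefficient, so $u$ is a coefficientwise limit of elements of $\Ncal$.

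By the Smith form over $\Ocal$, there are a matrix $U$ invertible over $\Ocal$ and numbers $0\le e_k\le\infty$ such that
\[
\Ncal=\{x\in\Ocal^{1\times l}:\ \nu([xU]_k)\ge e_k,\ k=1,\dots,l\}.
\]
Each coefficient of $xU$ is a finite linear combination of coefficients of $x$. The conditions defining $\Ncal$ thus pass to the limit, and $u\in\Ncal$. Hence $u=hW+fu$, where $h$ is an admissible row supported in $S\cup\{i\}$ and $f$ is strictly causal. The row $\tilde G_i=h/(1-f)$ shows that $S$ is sufficient.
\hfill$\square$
\end{pf}

\section{Topology learning by Wiener filter}\label{sec:topo}

\subsection{Conditional Granger Causality}

We use one-step prediction, because longer horizons also respond to indirect paths (\cite{DR98}).

\begin{defn}
For $j\in V_i$ and $S\subseteq V_i\setminus\{j\}$, node $j$ \emph{Granger causes} node $i$ given $S$ if
\[
\E\{y_{(i)}(t)\,|\,\Yb_i(S\cup\{j\})\}\ne\E\{y_{(i)}(t)\,|\,\Yb_i(S)\}.
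\]
\end{defn}

Under (T1) this is the classical notion. Let $\nu_\zeta(f)$ be the order of the zero of $f$ at $\zeta$, so that $\nu_\infty=\nu$.

\begin{thm}\label{thm:granger}
Node $j$ Granger causes node $i\neq j$ given $V_i\setminus\{j\}$ if and only if, for some $\zeta$ with $1<|\zeta|\le\infty$,
\begin{equation}\label{eq:granger}
\nu_\zeta(G_{ij})<\min_{k\in V_\mm}\nu_\zeta\big(z^{-\tau_{ik}}[I-G]_{kj}\big).
\end{equation}
\end{thm}

\begin{pf}
Let $H_2$ be the Hardy space of $|z|>1$, and let $\Hcal$ be the space of rows $h$ with $h_k\in z^{-\tau_{ik}}H_2$ for all $k\in V$. By internal stability and \eqref{eq:inv}, right multiplication by $I-G$ is a bounded automorphism of $\Hcal$. Hence the map
\[
\Pi:\ h\mapsto h(z)y(t)=h(z)(I-G(z))^{-1}w(t)
\]
has closed range, and its kernel is
\[
\Kcal=\{\lambda(I-G):\ \lambda\in\Hcal,\ \lambda_k=0\text{ for }k\in V_\lm\}.
\]
Put $\Hcal_0=\{h\in\Hcal:h_j=0\}$. Non-causality means that $\Pi G_i$ lies in the closure of $\Pi\Hcal_0$. Since $\Pi$ has closed range, this holds exactly when $G_i$ lies in the closure of $\Hcal_0+\Kcal$. Only the $j$-th entry matters here, so the condition is that $G_{ij}$ lies in the closure of
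\[
\textstyle\sum_{k\in V_\mm}z^{-\tau_{ik}}[I-G]_{kj}\,H_2 .
\]
By Beurling's theorem (\cite{Rudin87}, Chapter~17), finitely many stable rational functions generate the closed shift-invariant subspace $\beta H_2$. Here $\beta$ is the Blaschke product of their common zeros in $1<|z|\le\infty$, or $\beta=0$ if all the functions vanish. Finally, $G_{ij}\in\beta H_2$ is the negation of \eqref{eq:granger}.
\hfill$\square$
\end{pf}

If $V_\mm=\emptyset$, or under (T3), where the other noiseless nodes are left out of the conditioning, the criterion reduces to $G_{ij}\neq0$. But if $j$ is noiseless and has no self-loop, the term $k=j$ shows that $j$ Granger causes no node at all. To find the edges leaving a relay, we must condition on fewer nodes.

\subsection{Topology Learning with Noiseless Relays}

Fix a node $i$ and delete it from the graph. In what follows, a \emph{path} is a directed path in the remaining graph that starts in $V_\lm\setminus\{i\}$. It may consist of one node. For $S\subseteq V_i$, let $\rho_i(S)$ be the largest number of vertex-disjoint paths ending in $S$. A \emph{cut for $S$} is a subset of $V_i$ that meets every path ending in $S$. By Menger's theorem, its least possible size is $\rho_i(S)$. Define
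\begin{align*}
\kappa_i&=\rho_i(P_i),\\
F_i&=\{k\in V_i:\ \rho_i(P_i\cup\{k\})=\kappa_i\},\\
D_i&=\{k\in F_i\cap V_\mm:\ P_k\subseteq F_i\cup\{i\}\},\\
C_i&=F_i\setminus D_i .
\end{align*}
Note that $P_i\subseteq F_i$. The set $C_i$ will turn out to be the minimum cut for $P_i$ nearest to the sources, and $D_i$ consists of the nodes behind it. Finally, let
\begin{equation}\label{eq:P0}
P_i^\circ=\Big\{j\in P_i\cap C_i:\ \delta_{ij}<\min_{k\in D_i}(\tau_{ik}+\delta_{kj})\Big\}.
\end{equation}
The inequality says that no node behind the cut receives the signal of $j$ early enough to stand in for $j$. All these sets can be computed with $n$ maximum flows.

To define genericity, fix the nonzero entries of $G$, of any orders, and multiply each by a real gain $\theta_{ij}$. The gains giving an internally stable network form a nonempty open set. A property holds \emph{for generic gains} if it holds on this set outside the zeros of some nonzero polynomial in $\theta$. We always exclude $\theta_{ij}=0$.

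Three lemmas prepare the main theorem. The first opens the loops through node $i$. Let $g=G_{iV_i}$ and
\[
X=(I-G_{V_iV_i})^{-1}B_{V_i}.
\]
The matrix $X$ does not depend on row $i$ of $G$. Let $\Acal(S)$ be the set of rows $h$ indexed by $V_i$ and supported in $S$, with $\nu(h_k)\ge\tau_{ik}$ for all $k$.

\begin{lem}\label{lem:open}
(a) A set $S$ is sufficient if and only if $hX=gX$ for some $h\in\Acal(S)$.

(b) Every sufficient set $S$ has a sufficient subset with at most $\rank X_S$ elements.

(c) Let $X_{P_i}$ have full row rank. If an equivalent network has all parents of $i$ in $P_i$, then $[I-\tilde G]_i=f\,[I-G]_i$ for a scalar function $f$, and $f=1$ if $i\in V_\lm$.
\end{lem}

\begin{pf}
(a) The column $\gamma=(I-G_{V_iV_i})^{-1}G_{V_ii}$ is admissible, and $W_{V_i}=X+\gamma W_i$. Also $G_iW=W_i-B_i$. So an admissible row with diagonal entry $\tilde G_{ii}$ and remaining part $\tilde g$ satisfies $\tilde G_iW=G_iW$ if and only if
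\begin{equation}\label{eq:row}
\tilde aW_i=\tilde gX+B_i,\qquad \tilde a:=1-\tilde G_{ii}-\tilde g\gamma .
\end{equation}
Here $\tilde a(\infty)=1$ by \eqref{eq:tau}. The true row satisfies \eqref{eq:row} with $g$ and $a=1-G_{ii}-g\gamma$.

Suppose \eqref{eq:row} holds. If $i\in V_\mm$, then $B_i=0$. If $i\in V_\lm$, the column of $X$ belonging to source $i$ is zero, and this column of \eqref{eq:row} gives $\tilde a=a$. In both cases $h=(a/\tilde a)\tilde g$ satisfies $hX=gX$, and it has the same support and delays as $\tilde g$. Conversely, given $h$, take $\tilde g=h$ and $\tilde G_{ii}=G_{ii}+(g-h)\gamma$. This row is admissible and has $\tilde a=a$, so it satisfies \eqref{eq:row}.

(b) Take a sufficient subset $T\subseteq S$ that is minimal under inclusion. By (a), $gX$ is a causal combination of the rows $z^{-\tau_{ik}}X_k$, $k\in T$. Suppose these rows satisfy a nontrivial linear relation. Dividing it by a coefficient of least delay expresses one row as a causal combination of the others, which contradicts minimality. Thus $|T|\le\rank X_S$.

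(c) Full row rank forces $h=g$ in (a), so $\tilde g=fg$ with $f=\tilde a/a$. Then $1-\tilde G_{ii}=\tilde a+\tilde g\gamma=f(1-G_{ii})$.
\hfill$\square$
\end{pf}

\begin{lem}\label{lem:cut}
Let $P_i\subseteq F\subseteq V_i$, where $F$ is the disjoint union of $C$ and $D$. Suppose that $X_C$ has full row rank, and that every node of $D$ is noiseless with all parents in $F\cup\{i\}$. Then, for $j\in V_i$, the set $F\setminus\{j\}$ is not sufficient if and only if
\[
j\in P_i\cap C\quad\text{and}\quad\delta_{ij}<\min_{k\in D}(\tau_{ik}+\delta_{kj}).
\]
\end{lem}

\begin{pf}
If $j\notin P_i$, then $F\setminus\{j\}$ contains $P_i$ and is sufficient. So let $j\in P_i$.

The matrix $Q=[I-G]_{DV_i}$ vanishes outside the columns in $F$, and $QX=B_D=0$. We claim that
\begin{equation}\label{eq:ker}
\{x\in\Acal(F):xX=0\}=\{\lambda Q:\lambda\in\Acal(D)\},
\end{equation}
where $\lambda$ is identified with its restriction to $D$. The inclusion $\supseteq$ follows from \eqref{eq:tau}. Given $x$ on the left, put $\lambda=x_D(I-G_{DD})^{-1}$, which lies in $\Acal(D)$ by \eqref{eq:inv}. The row $x-\lambda Q$ is supported in $C$ and annihilates $X$. It is therefore zero, which proves \eqref{eq:ker}.

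By Lemma~\ref{lem:open}(a) and \eqref{eq:ker} with $x=g-h$, the set $F\setminus\{j\}$ is sufficient exactly when $G_{ij}=[\lambda Q]_j$ for some $\lambda\in\Acal(D)$. These entries form the ideal of $\Ocal$ generated by $z^{-\tau_{ik}}Q_{kj}$, $k\in D$. The condition is thus
\[
\delta_{ij}\ge\min_{k\in D}\big(\tau_{ik}+\nu(Q_{kj})\big).
\]
If $j\in D$, it holds because $\nu(Q_{jj})=0$. If $j\in C$, then $\nu(Q_{kj})=\delta_{kj}$ for all $k\in D$.
\hfill$\square$
\end{pf}

Genericity enters only through the next lemma. Part (a) is the path formula of \cite{vdW91} and \cite{HGB19}; we include the argument because only the gains vary here. Part (b) resembles the fact that $d+1$ generic measurements determine a given $d$-sparse vector (\cite{FR13}, Section~2.2).

\begin{lem}\label{lem:gen}
For generic gains and all $S\subseteq V_i$:

(a) $\rank X_S=\rho_i(S)$;

(b) if $S$ is sufficient, then $\rho_i(S\cup P_i)=\rho_i(S)$;

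(c) $C_i$ is a cut for $F_i$, and $|C_i|=\rank X_{C_i}=\rank X_{F_i}=\kappa_i$.
\end{lem}

\begin{pf}
(a) Let $Z$ be a minimum cut for $S$, and let $U$ be the set of nodes in $V_i\setminus Z$ that no path avoiding $Z$ reaches. These nodes are noiseless, with parents in $U\cup Z\cup\{i\}$. Hence
\begin{equation}\label{eq:factor}
X_U=(I-G_{UU})^{-1}G_{UZ}X_Z .
\end{equation}
Since $S\subseteq U\cup Z$, we get $\rank X_S\le\rho_i(S)$.

Now take $\rho_i(S)$ disjoint paths ending in $S$. Set the gains to $1$ on their edges and to $0$ elsewhere. The submatrix of $X$ given by their ends and their starts is then diagonal and nonsingular. Its determinant, multiplied by a power of $\det(I-G_{V_iV_i})$, is a polynomial in $\theta$ with coefficients in $\Rbb(z)$. The multiplier equals $1$ at $z=\infty$ for every $\theta$. So this polynomial is nonzero, and the minor is nonzero for generic gains.

(b) Suppose $\rho_i(S\cup P_i)>\rho_i(S)$. By (a), $\rho_i(S\cup\{j\})>\rho_i(S)$ for some $j\in P_i$. Choose the gains in $X$ so that $X_{S\cup\{j\}}$ has rank $\rho_i(S)+1$. Independently, set $\theta_{ij}=1$ and the other gains in row $i$ to $0$. Then $X_S$ with the row $gX$ appended has rank $\rho_i(S)+1$. As in (a), this persists for generic gains. So $gX$ is not in the row span of $X_S$, and $S$ is not sufficient. There are finitely many sets $S$, so a single polynomial excludes all exceptions.

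(c) By (a), $F_i$ indexes the rows of $X$ in the row span of $X_{P_i}$. Hence $\rho_i(F_i)=\rank X_{F_i}=\kappa_i$, and there is a cut $Z$ for $F_i$ of size $\kappa_i$. If $Z$ meets every path to a node $k$, it is a cut for $P_i\cup\{k\}$, and so $k\in F_i$. Each node of $V_i\setminus F_i$ is therefore reached by a path avoiding $Z$. A node of $C_i$ is a source or has a parent in $V_i\setminus F_i$, so it must belong to $Z$. Thus $|C_i|\le\kappa_i$.

On the other hand, the first node of $F_i$ on any path lies in $C_i$. So $C_i$ is a cut for $F_i$, and $|C_i|=\kappa_i$. Finally, \eqref{eq:factor} holds with $(D_i,C_i)$ in place of $(U,Z)$, which gives $\rank X_{C_i}=\rank X_{F_i}$.
\hfill$\square$
\end{pf}

\begin{thm}\label{thm:main}
Consider an internally stable network with any graph, any set of sources and generic gains. For every node $i$ the following hold.

(i) The parent sets of $i$ in the sparsest equivalent networks are the smallest sets $S$ with $\sigma_i(S)=\sigma_i(V_i)$. Each has $\kappa_i$ elements and lies in $F_i$.

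(ii) The intersection of these sets is $P_i^\circ$. In particular, an edge between distinct nodes that occurs in every sparsest equivalent network is a true edge.

(iii) The true set $P_i$ is the only such set if and only if
\begin{itemize}
\item[(C1)] $P_i$ is the only cut for $P_i$ with at most $|P_i|$ nodes, and
\item[(C2)] $\delta_{ij}<\tau_{ik}+\delta_{kj}$ for all $j\in P_i$ and $k\in F_i\setminus P_i$.
\end{itemize}

(iv) Under (C1) and (C2), all sparsest equivalent networks have the true $i$-th row of $I-G$, up to a scalar factor if $i$ is noiseless. Moreover, for $j\ne i$,
\[
(i,j)\in E\ \Leftrightarrow\ j\text{ Granger causes }i\text{ given }F_i\setminus\{j\}.
\]
\end{thm}

\begin{pf}
(i) The first sentence follows from Lemma~\ref{lem:equiv}(b) and Theorem~\ref{thm:wiener}. If $S$ is sufficient, Lemma~\ref{lem:gen}(b) gives
\[
|S|\ge\rho_i(S)=\rho_i(S\cup P_i)\ge\kappa_i .
\]
If $|S|=\kappa_i$, then $\rho_i(S\cup P_i)=\kappa_i$, so $S\subseteq F_i$. The size $\kappa_i$ is attained, by Lemma~\ref{lem:open}(b) applied to $P_i$.

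(ii) If some smallest sufficient set omits $j$, then $F_i\setminus\{j\}$ contains it and is sufficient. Conversely, if $F_i\setminus\{j\}$ is sufficient, it has a sufficient subset of size at most $\rank X_{F_i}=\kappa_i$, by Lemma~\ref{lem:open}(b). So $j$ belongs to all smallest sufficient sets exactly when $F_i\setminus\{j\}$ is not sufficient. By Lemma~\ref{lem:gen}(c), we may apply Lemma~\ref{lem:cut} to $C_i$ and $D_i$, and this gives \eqref{eq:P0}.

(iii) Since $P_i$ is sufficient, (ii) shows that it is the only smallest sufficient set exactly when $P_i^\circ=P_i$. As $|C_i|=\kappa_i\le|P_i|$, this means that $C_i=P_i$ and (C2) holds. It remains to show that $C_i=P_i$ is equivalent to (C1).

The set $C_i$ is a cut for $P_i$ of size at most $|P_i|$, so (C1) implies $C_i=P_i$. Conversely, let $C_i=P_i$, and let $Z$ be a cut for $P_i$ with $|Z|\le|P_i|=\kappa_i$. It is also a cut for $P_i\cup Z$, so $Z\subseteq F_i$. Take $\kappa_i$ disjoint paths ending in $P_i$. Each node of $P_i$ ends one of them, so they meet $C_i=P_i$ only at their ends. A path enters $F_i$ through $C_i$, so they also meet $F_i$ only at their ends. Since $Z$ meets each of them, $Z=P_i$.

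(iv) Here $X_{P_i}=X_{C_i}$ has full row rank, and Lemma~\ref{lem:open}(c) gives the first claim. By Lemma~\ref{lem:equiv}(a), the projection of $y_{(i)}(t)$ on $\Yb_i(S)$ is $\hat y_{(i)}(t)$ whenever $S\supseteq P_i$. This gives non-causality for $j\notin P_i$. For $j\in P_i$, the set $F_i\setminus\{j\}$ is not sufficient, so $\hat y_{(i)}(t)\notin\Yb_i(F_i\setminus\{j\})$ by Theorem~\ref{thm:wiener}.
\hfill$\square$
\end{pf}

With a known topology, the parents must form \emph{a} minimum cut. With an unknown one, they must form \emph{the only} minimum cut. Condition (C2) is automatic under (T1) when all edges have the same delay. The scalar factor in (iv) only rescales a noise-free equation, and it disappears if noiseless nodes are written without self-loops.

\begin{rem}\label{rem:stable}
Conditions (C1) and (C2) cannot be weakened, as conditions on the graph and the delays, by requiring competing networks to be internally stable. Suppose they fail. For each generic $\theta$ there is then an equivalent $\tilde G$ in which $i$ has a different parent set, no larger than $P_i$. Replacing $z$ by $qz$ preserves graphs, delays and the identity $\tilde GW=GW$, and it makes both networks internally stable for some integer $q=q(\theta)$. A countable union of null sets is null, so one value of $q$ serves a non-null set of gains.
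\end{rem}

When the parents of a node are sources, no gains need be excluded.

\begin{cor}\label{cor:LRDN}
In any internally stable network, suppose that $P_i\subseteq V_\lm$ and that $\delta_{ij}<\tau_{ik}+\delta_{kj}$ for all $j\in P_i$ and $k\in V_\mm\setminus\{i\}$. Then
\[
\sigma_i(S)=\sigma_i(V_i)\ \Leftrightarrow\ S\supseteq P_i ,
\]
and row $i$ is determined as in Theorem~\ref{thm:main}(iv).
\end{cor}

\begin{pf}
Let $C=V_\lm\setminus\{i\}$ and $D=V_\mm\setminus\{i\}$. The matrix $X_C$ has full row rank, because its columns indexed by $C$ form a unit lower triangular matrix at $z=\infty$. By Lemma~\ref{lem:cut}, $V_i\setminus\{j\}$ is not sufficient for any $j\in P_i$. Now apply Theorem~\ref{thm:wiener} and Lemma~\ref{lem:open}(c).
\hfill$\square$
\end{pf}

Under (T3) the hypothesis holds at every node, since $\tau_{ik}=\infty$. If the edges within $V_\lm$ are strictly causal, the recovered rows are the filters $H(z)$ and $S(z)$ of \cite{CL25}, and we obtain their reconstruction statement, self-loops included.

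\subsection{Estimation from Data}

Suppose that $y(1),\dots,y(N)$ are observed. Assume that the variables $w_{(h)}(t)$, $h\in V_\lm$, are independent over $h$ and $t$, identically distributed in $t$, and have finite fourth moments.

We use a two-stage regression in the manner of \cite{HR82}. Let $p=\lceil(\log N)^2\rceil$, and let $\langle x\rangle$ be the average of $x(t)^2$ over $2p<t\le N$. Write $|\cdot|_1$ for the sum of the absolute values of all coefficients. In Steps 1 and 2, polynomials have degree at most $p$. For each node $i$:
\begin{enumerate}
\item Minimize $\langle y_{(i)}-\beta y\rangle$ over admissible polynomial rows $\beta$ with $|\beta|_1\le p$. Call the residual $e$. Declare $i$ a source if $\langle e\rangle>N^{-1/10}$.
\item For $S\subseteq V_i$, let $\hat\sigma_i(S)$ be the minimum of $\langle y_{(i)}-by-ce\rangle$ over $b,c$ of the form allowed in \eqref{eq:armax}, with $|b|_1+|c|_1\le p$. Accept $S$ if $\hat\sigma_i(S)\le\langle e\rangle+N^{-1/10}$.
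\item Let $\hat P_i$ be the intersection of the accepted sets of smallest size.
\end{enumerate}

For noiseless nodes there is also an exact test. Given $r$, say that $S$ \emph{fits} node $i$ if $y_{(i)}(t)=b(z)y(t)$ for $r<t\le N$, for some admissible polynomial row $b$ of degree at most $r$ supported in $S\cup\{i\}$.

\begin{thm}\label{thm:est}
(a) With probability tending to one as $N\to\infty$, the declared sources are $V_\lm$ and the accepted sets are exactly the sufficient sets. Hence, for generic gains,
\[
\Pbb(\hat P_i=P_i^\circ\text{ for all }i)\to1 .
\]

(b) Suppose that the noise distributions at the sources have no atoms. Suppose also that each noiseless node $i$ has at most $d$ parents, and that $G_i=b/a$ for a polynomial row $b$ and a polynomial $a$, both of degree at most $r$, with $a(\infty)=1$. If
\[
N\ge(d+2)(r+1),
\]
then almost surely a node is noiseless if and only if some set of at most $d$ nodes fits it. If such a node has $P_i$ as its only smallest sufficient set, then almost surely $P_i$ is its only smallest fitting set.
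\end{thm}

\begin{pf}
(a) The impulse response of $W$ is absolutely summable. By the fourth-moment formula for linear processes (\cite{BD91}, Section~7.3), each sample average of $y_{(j)}(t-s)y_{(k)}(t-s')$ has variance $O(1/N)$, uniformly in $s,s'$. By Chebyshev's inequality, with probability $1-O(p^2N^{-1/3})$ all these averages with $0\le s,s'\le2p$ are within $N^{-1/3}$ of their means. We work on this event.

Every candidate residual in Steps 1 and 2 has the form $vy$, with $v$ of degree at most $2p$ and $|v|_1\le(1+p)^2$. Therefore
\begin{equation}\label{eq:unif}
\big|\langle vy\rangle-\|vy\|^2\big|\le\eta:=(1+p)^4N^{-1/3},
\end{equation}
where norms are taken with the coefficients held fixed.

For each admissible $\beta$, Lemma~\ref{lem:equiv}(a) gives
\[
\|y_{(i)}-\beta y\|^2=\Sigma_{ii}+\|(G_i-\beta)y\|^2 .
\]
For large $N$, the truncation of $G_i$ at degree $p$ is feasible in Step 1. For this $\beta$ the last term decays exponentially in $p$, so it is at most $\eta$. With \eqref{eq:unif} we obtain
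\[
|\langle e\rangle-\Sigma_{ii}|\le2\eta,\qquad\|e-w_{(i)}\|^2\le3\eta .
\]
The sources are thus declared correctly for large $N$. Also, replacing $e$ by $w_{(i)}$ changes the norm of any candidate residual in Step 2 by at most $p\sqrt{3\eta}=o(N^{-1/10})$.

If $S$ is sufficient, the fixed pair $(b,c)$ in \eqref{eq:armax} is eventually feasible. Then $\hat\sigma_i(S)\le\Sigma_{ii}+o(N^{-1/10})$, and $S$ is accepted. Otherwise $\hat\sigma_i(S)\ge\sigma_i(S)-o(1)$, and $\sigma_i(S)>\Sigma_{ii}$ by Theorem~\ref{thm:wiener}, so $S$ is rejected. Theorem~\ref{thm:main}(ii) gives the last claim.

(b) Fix $i$ and $S$ with $|S|\le d$. The processes $z^{-s}y_{(j)}$, with $j\in S\cup\{i\}$ and $0\le s\le r$, span a real vector space of dimension $k\le(d+1)(r+1)\le N-r$. We show that almost surely no nonzero element of this space vanishes at all of $t=r+1,\dots,r+k$.

Write $\xi_{lt+h}$ for the noise at the $h$-th source at time $t$, where $1\le h\le l$. A nonzero element has the form $x(t)=\sum_{s\le\mu}c_s\xi_{lt+s}$ with $c_\mu\ne0$. By elimination, there is a basis $x_1,\dots,x_k$ with leading indices $\mu_1<\dots<\mu_k$. Let
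\[
\Delta_q=\det[x_j(r+s)]_{j,s=1}^{q},\qquad\Delta_0=1 .
\]
The variable $\xi_{l(r+q)+\mu_q}$ occurs only in the last diagonal entry of this matrix. Given the other noise variables, $\Delta_q$ is thus an affine function of it, whose slope is a nonzero multiple of $\Delta_{q-1}$. As there are no atoms, induction gives $\Delta_k\ne0$ almost surely, as required.

Consequently, almost surely every fit with $|S|\le d$ is an identity $y_{(i)}=by$ between processes. Then $\sigma_i(S)=0$, so $i$ is noiseless and $S$ is sufficient by Theorem~\ref{thm:wiener}. Conversely, a noiseless node with $G_i=b/a$ satisfies $y_{(i)}=by+(1-a)y_{(i)}$, so $P_i$ fits it. Both claims follow.
\hfill$\square$
\end{pf}

If sets are examined by increasing size and the in-degrees are at most $d$, then on the event in (a) the procedure solves $O(n^{d+1})$ convex least-squares problems.

\section{Examples}\label{sec:ex}

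The examples use (T1), generic gains and no self-loops. Note that $D_i=\emptyset$ implies $P_i^\circ=P_i$, whatever the delays.

\subsection{A Feedback Loop through Relays}

Let $n=6$ and $V_\lm=\{1,2,3\}$, with unit delays and
\[
P_1=\{6\},\ \ P_4=\{1,2\},\ \ P_5=\{2,3\},\ \ P_6=\{4,5\}.
\]
Nodes $2$ and $3$ have no parents. For $i=1,4,5,6$, counting disjoint paths gives $F_i=C_i=P_i$, so all seven edges are recovered. By Theorem~\ref{thm:granger}, Granger causality given all other nodes finds only the four edges into nodes $4$ and $5$. The equivalent LRDN has $P_6=\{1,2,3\}$, $P_1=\{2,3\}$ and a self-loop at node $1$. Apart from that loop, it has five false edges and misses three true ones.

To see the role of (C2), add a noiseless node $7$ with $P_7=\{4\}$ and $\delta_{74}=1$. Then $D_6=\{7\}$. We have $P_6^\circ=\{4,5\}$ if $\delta_{64}=1$, but $P_6^\circ=\{5\}$ if $\delta_{64}\ge2$.

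\subsection{The Least Possible Rank}

If a node has $d$ parents and one of them is noiseless, then $V_\lm\setminus\{i\}$ is a second cut, and (C1) forces $l\ge d+1$. For $d\ge2$, arbitrarily large networks attain this bound.

Arrange the nodes in layers of $d+1$. The first layer is $V_\lm$ and has no parents. Every other node has as parents all nodes of the previous layer, except the one in its own position. Consecutive layers have a perfect matching, and so do any $d$ nodes of one layer and any $d$ nodes of the next.

Let $i\in V_\mm$ and $k\notin P_i\cup\{i\}$. If $k$ lies in an earlier layer than $i$, take disjoint paths to the whole layer of $k$, and continue those not ending at $k$ to $P_i$. Otherwise take disjoint paths to the whole layer of $P_i$, and continue the one not ending in $P_i$ to $k$, avoiding $i$. In both cases $\rho_i(P_i\cup\{k\})=d+1$. Hence $F_i=C_i=P_i$, and the whole graph is recovered from a spectrum of rank $d+1$.

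\subsection{Random Networks}

Conditions (C1) and (C2) also hold for most sparse graphs.

\begin{prop}\label{prop:random}
Fix $d\ge3$ and a set of $l$ sources. Let each node independently draw a uniformly random set of $d$ other nodes as its parents. Then $P_i^\circ=P_i$ for all $i$, whatever the delays, with probability at least
\[
1-K\big(n^{2-d}+e^{-l/60}\big),
\]
where $K$ depends only on $d$.
\end{prop}

\begin{pf}
Enlarging $K$, we may assume $l\ge3(d+1)$. Suppose $D_i\ne\emptyset$ for some $i$, and put $A=D_i\cup\{i\}$ and $a=|A|\ge2$. All parents of nodes in $A$ lie in $A\cup C_i$, and $|C_i|\le d$.

First let $a\le n/2$, and set $x_a=e(a/n)^{d-1}\le e/4$. A union bound over $A$ and a $d$-set containing $C_i$ bounds the probability of this case by
\[
\sum_{2\le a\le n/2}\binom na n^d\Big(\frac{a+d}{n}\Big)^{da}\le e^{d^2}n^d\sum_{2\le a\le n/2}x_a^a .
\]
Since $x_a^a\le x_a^2(e/4)^{a-2}$, this is $O(n^{2-d})$.

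Now let $a>n/2$. The set $R=V_i\setminus F_i$ has size $b<n/2$. Let $U$ consist of the sources and all nodes with a parent in $R$, and put $u=|U|$. If $k\ne i$ is noiseless and has no parent in $R$, then $C_i$ is a cut for $P_i\cup\{k\}$, so $k\in F_i$. Hence $R\subseteq U$. Also $U\setminus R\subseteq C_i\cup\{i\}$, by the definition of $C_i$. Therefore
\[
b\ge l-d-1,\qquad b\le u\le b+d+1\le3b/2 .
\]

For given $b$ and $u$, there are at most $\binom{n-l}{u-l}u^{d+1}$ pairs $(R,U)$. Let $\pi$ be the probability that a node outside a fixed $b$-set has a parent in it. For a node inside the set, the probability is at most $\pi$. So each pair occurs with probability at most $\pi^{u-l}(1-\pi)^{n-u}$, and their total is at most
\[
u^{d+1}\,\Pbb\big({\rm Bin}(n-l,\pi)=u-l\big)\le u^{d+1}\,\Pbb\big({\rm Bin}(n,\pi)\le u\big).
\]
We have $n\pi\ge n(1-(1-b/n)^3)\ge7b/4$, so $u\le\frac67n\pi$. By Chernoff's bound, the last probability is at most $e^{-n\pi/98}\le e^{-b/56}$. Summing over the $d+2$ values of $u$ and over $b\ge l-d-1$ gives $O(e^{-l/60})$.
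\hfill$\square$
\end{pf}

Thus all $dn$ edges are recoverable with probability tending to one, however slowly $l$ grows with $n$. The LRDN, and Granger causality given all other nodes, can contain a true edge only if it leaves a source. The expected number of such edges is $dl$.

\section{Conclusions}\label{sec:con}

We have extended topology estimation for low rank processes to networks whose noiseless nodes are unknown and may relay signals. For generic gains, the parents shared by all sparsest equivalent networks are given by the cut and delay formula \eqref{eq:P0}. They are true parents, and causal Wiener filters estimate them consistently. The results require exact measurements of all nodes and a known order for any direct feedthrough, and the search is exponential in the in-degree. Output errors and unknown feedthrough orders are not treated here.

\end{document}
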